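# Procurement Auctions with Capacities: Optimal Frugality for Facility Location

Claude

*Autonomous unpublished manuscript*

## Abstract

We study truthful procurement auctions for metric facility location when each facility can serve only a limited number of users. The buyer's cost, payments plus connection cost, is compared with the cost of the best solution disjoint from the optimum. Without capacities, Balkanski, DeFilippis, Gkatzelis and Tan showed that this *frugality ratio* is $3$ for the VCG auction. We ask what capacities do to it.

For $n\ge10$ facilities with arbitrary capacities, we prove that the optimal frugality ratio is exactly $\sqrt{n-1}$, while VCG has ratio $n-1$. Our auction is deterministic, and randomization cannot improve on it. Given predictions of the opening costs, the same auction is $\gamma$-consistent and $(n-1)/\gamma$-robust for every $\gamma\in[3,\sqrt{n-1}]$, which is exactly optimal among deterministic auctions. Finally, the dependence on $n$ disappears under mild assumptions. The optimal ratio is $\Theta(\sqrt\kappa)$ if capacities differ by a factor of at most $\kappa$, and $\Theta(1/\sqrt\epsilon)$ if the buyer may overload facilities by a factor of $1+\epsilon$.

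## 1 Introduction

A health authority that leases clinics, or a retailer that rents warehouses, has to trade the price of each site against the distance its users will travel. The owners know their own costs and the buyer does not, so the buyer runs an auction and pays a premium for honest bids. The *frugality ratio* measures this premium against the cost of the best solution that uses none of the optimal sites [4, 13].

For uncapacitated facility location (UFL) the premium is small. Balkanski et al. [5] proved that VCG has frugality ratio exactly $3$, and studied how predictions can lower it. Their proof rests on rerouting: an owner cannot demand much, because the buyer could send that owner's users to another winner nearby.

This threat is empty if the other winner is full. Capacities make facilities complementary, since many small sites may be useful only together, and complementarity is what makes other procurement problems expensive. For example, every truthful path auction can be forced to overpay by a factor linear in the number of sellers [7]. This leads to our question: *how frugal can a truthful auction be when facilities have capacities, and how much do predictions help?*

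### 1.1 Our Results

Let $n$ be the number of facilities. Our first result concerns VCG. Its frugality ratio remains $3$ when all capacities are equal, but is $n-1$ in general (Theorem 3.2).

Our second and main result is an optimal auction. For $n\ge10$ its frugality ratio is $\sqrt{n-1}$, and no truthful auction, even a randomized one, does better. With predictions it attains the exact deterministic Pareto frontier
$$\text{consistency}\times\text{robustness}=n-1$$
for every consistency between $3$ and $\sqrt{n-1}$ (Theorem 4.7). For consistency between $1$ and $3$ we come within an additive $\sqrt{n-1}$ of the optimal robustness, which is a factor $1+O(1/\sqrt n)$ (Theorem 5.1). We also give a version that tolerates prediction errors (Theorem 5.2).

Our third result gives two ways to remove the dependence on $n$. If capacities differ by a factor of at most $\kappa$, the optimal ratio is $\Theta(\sqrt\kappa)$, against $\Theta(\kappa)$ for VCG (Theorem 6.2). If facilities may be overloaded by a factor of $1+\epsilon$, it is $\Theta(1/\sqrt\epsilon)$ (Theorem 6.3).

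As in [5], the guarantees are information-theoretic: the auctions solve NP-hard problems.

### 1.2 Related Work

Talwar [13] bounded the frugality ratio of VCG for UFL by $4$, and Balkanski et al. [5] obtained the tight value. The closest work with capacities is that of Goldberg and McCabe [8], who buy $Q$ units of a commodity from sellers of different sizes. This is our model with all distances zero, but their benchmark is a different one, based on first-price equilibria. They show that VCG has ratio $n-1$, and prove bounds of $\sqrt Q$ and $2\sqrt Q$ for a restricted class of instances. For the metric problem we know of no earlier guarantee beyond the generic linear bound for VCG. Capacitated facility location games without money, such as [14], concern private user locations and are a different problem.

Our auction follows a template from frugal mechanism design. Karlin, Kempe and Tamir [9] prune a network to two disjoint paths and then scale bids by square roots. Kempe, Salek and Moore [10] and Chen, Elkind, Gravin and Petrov [6] prune other set systems to vertex cover instances. The star in our lower bounds, and its square-root bound without predictions, are familiar from that work. From the local search analysis of Pál, Tardos and Wexler [12] we take exchange forests and the device of rerouting through a sibling. What is new here is the reduction of the capacitated problem to covering a forest, a bid shift that absorbs the connection costs with no loss in the ratio, and a nonlinear covering rule that attains the exact frontier.

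Mechanism design with predictions began with [2, 15]. Penalizing bids that exceed their predictions is an idea from the path auction of Xu and Lu [15] and from [5].

## 2 Preliminaries

A nonempty set $U$ of users and a set $L$ of $n$ facilities lie in a metric space with distance $d$, and points may coincide. We write $m=n-1$ throughout. Each user has one unit of demand, which may be split. Facility $\ell$ has a positive integer capacity $k_\ell$ and an opening cost $o_\ell\ge0$. For a vector $x$ we write $x(S)=\sum_{\ell\in S}x_\ell$, and for a number $s$ we write $s^+=\max\{s,0\}$.

A set $S\subseteq L$ is *feasible* if $k(S)\ge|U|$. Its connection cost $d(S)$ is the least total distance of an assignment of the users to $S$ that respects capacities, and is $\infty$ if $S$ is infeasible. Its total cost is $c(S)=o(S)+d(S)$.

**Strategic facility location.** Only the opening costs are private. An auction collects bids $b$, selects a feasible set $W$ of winners, and makes payments $p$. It is *truthful* if bidding $o_\ell$ is a dominant strategy and gives nonnegative utility. For randomized auctions both conditions are required only in expectation. A selection rule is *monotone* if a winner that lowers its bid still wins. The *threshold* of a facility is the supremum of its winning bids, given the other bids.

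**Lemma 2.1** ([11, 3]). *A monotone rule that pays each winner its threshold is truthful. Every deterministic truthful auction is monotone and pays each winner at least its threshold. A randomized truthful auction pays $\ell$ at least $\int_{o_\ell}^\infty\Pr[\ell\text{ wins with bid }x]\,dx$ in expectation.*

All our auctions pay thresholds and break ties by a fixed order.

**Frugality.** Let $\mathrm{OPT}$ minimize $c$, and let $F$ minimize $c$ among subsets of $L\setminus \mathrm{OPT}$. The *frugality ratio* of an auction is the least $r$ such that its (expected) cost satisfies
$$p(L)+d(W)\le r\,c(F)$$
on every instance. We assume that $L$ contains two disjoint feasible sets, since otherwise $c(F)$ is always infinite. When proving upper bounds we may also assume $c(F)<\infty$, so that $|\mathrm{OPT}|\le m$.

**Predictions.** An auction that receives a prediction $\hat o\ge0$ is *$\gamma$-consistent* if it has ratio at most $\gamma$ when $\hat o=o$. It is *$\rho$-robust* if it has ratio at most $\rho$ for every $\hat o$.

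**Exchange forests.** By the triangle inequality, moving $y$ units of assigned demand from facility $u$ to facility $v$ raises the connection cost by at most $y\,d(u,v)$. The following standard lemma organizes such moves.

**Lemma 2.2** (cf. [12]). *Let $X,X'$ be feasible, and let $x,x'$ be the facility loads in their optimal assignments. Call $v$ a sender if $x_v>x'_v$ and a receiver if $x_v<x'_v$. There is a forest on $X\cup X'$, with edge flows $y_e>0$, such that:*

1. *every edge joins a sender to a receiver;*
2. *the edges at $v$ carry total flow $|x_v-x'_v|$;*
3. *$T:=\sum_e y_e\,d(e)\le d(X)+d(X')$.*

*Proof.* Moving each user's demand from its facilities in $X$ to its facilities in $X'$ transports $x$ to $x'$ at cost at most $d(X)+d(X')$. Shortcutting at facilities that both send and receive does not raise this cost. The result is a solution of the transportation problem from senders to receivers. A basic optimal solution of that problem has acyclic support. ∎

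We write $t_v=\sum_{e\ni v}y_e\,d(e)$, so that $\sum_vt_v=2T$.

**The star instance.** Place $m$ users and $m+1$ facilities at one point. Facility $0$, the *center*, has capacity $m$. The *leaves* $1,\dots,m$ have capacity $1$. A set is feasible exactly when it contains the center or all the leaves. If all costs are positive, then
$$c(F)=\max\{o_0,\ o_1+\dots+o_m\}.$$

## 3 Tight Frugality Bounds for VCG with Capacities

**The VCG auction.** Given fixed weights $\alpha_\ell>0$, *weighted VCG* selects the set $W$ that minimizes $\sum_{\ell\in W}\alpha_\ell b_\ell+d(W)$. This rule is monotone. VCG is the case $\alpha\equiv1$.

**Analysis of VCG.** We state the basic inequality with weights, which Section 6 will use.

**Lemma 3.1.** *In weighted VCG, for every $\ell\in W$ and $O\subseteq L\setminus\{\ell\}$,*
$$\alpha_\ell p_\ell\le\sum_{f\in O}\alpha_fo_f+d\big((W\setminus\{\ell\})\cup O\big)-d(W).$$

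*Proof.* Whatever $\ell$ bids, $W$ is best among the sets containing $\ell$. So at any winning bid of $\ell$, the objective value of $W$ is at most that of $(W\setminus\{\ell\})\cup O$. Rearrange and take the supremum over winning bids. ∎

**Theorem 3.2.** *The frugality ratio of VCG is $3$ over instances with equal capacities, and $n-1$ over all instances with $n$ facilities.*

*Proof.* Aggarwal et al. [1] prove that, with equal capacities, a solution that cannot be improved by adding, deleting or swapping one facility costs at most three times the optimum. Apply this to the instance with opening costs $p_\ell$ on $W=\mathrm{OPT}$ and $o_\ell$ elsewhere. No addition improves $W$, because $W$ is optimal for $o$. No deletion or swap improves it, by Lemma 3.1. The set $F$ still costs $c(F)$, so $p(W)+d(W)\le3c(F)$. The lower bound of $3$ in [5] applies with all capacities equal to $|U|$.

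For arbitrary capacities, comparison with $F$ gives $p_\ell\le o_\ell+c(F)-c(\mathrm{OPT})$. The cost is therefore at most $c(\mathrm{OPT})+m\,(c(F)-c(\mathrm{OPT}))\le m\,c(F)$. On the star with center cost $1$ and leaf costs $\delta<1/m$, every leaf is paid $1-(m-1)\delta$. The ratio tends to $m$ as $\delta\to0$. ∎

## 4 An Optimal Auction, With and Without Predictions

Our auction, ForestCover, first shortlists the cheapest *pair* of disjoint solutions. It then buys a vertex cover of the exchange forest between them.

> **Auction 1: ForestCover**
>
> **Input:** bids $b$, predictions $\hat o$, parameters $\gamma\le\rho$.
>
> 1. Choose disjoint feasible sets $A,B$ minimizing $b(A)+b(B)+d(A)+d(B)$. Put $V=A\cup B$ and $D=d(A)+d(B)$.
> 2. Take the forest of Lemma 2.2 for $(A,B)$ and root each tree at a centroid, with all choices depending only on $(A,B)$. Let $C(v)$ be the children of $v$, let $n_v$ be the size of its subtree, and put $w_v=1-(n_v-1)/m$.
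> 3. From the leaves up, compute the predicted scores
> $$\hat s_v=\hat o_v-t_v/2-\sum_{j\in C(v)}\gamma w_j\hat s_j^+,$$
> and define $g_v(s)=w_v\big(\gamma s^++(\rho-\gamma)(s-\hat s_v^+)^+\big)$.
> 4. Put $z_v=b_v-t_v/2$. From the leaves up, compute the scores
> $$s_v=z_v-\sum_{j\in C(v)}g_j(s_j).$$
> 5. From the roots down, *reject* $v$ if $s_v>0$ and $v$ has no rejected parent.
>
> **Output:** $W=V\setminus I$, where $I$ is the rejected set, and threshold payments.

**Theorem 4.1.** *If $3\le\gamma\le\rho$ and $\gamma\rho\ge n-1$, then ForestCover is truthful, $\gamma$-consistent and $\rho$-robust. For $\gamma=\rho$ it ignores the predictions. In particular, frugality ratio $\max\{3,\sqrt{n-1}\}$ is achievable without predictions.*

Rejecting $v$ saves its opening cost and, as we will see, adds $t_v/2$ to a bound on the connection cost. Thus $z_v$ is the net saving. The score $s_v$ subtracts the savings forgone by having to keep the children of $v$, and $g_v$ is the exchange rate between $v$ and its parent. This rate steepens at the predicted score, which keeps thresholds low when the prediction is right.

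Each root is a centroid, so every non-root $v$ has $n_v\le n/2$ and hence $w_v\ge1/2$. Leaves have $w_v=1$. Therefore $1/w_v\le n_v$ for every non-root, and every vertex $u$ satisfies $0\le w_u\le1$ and
$$\sum_{v\in C(u)}\frac1{w_v}\le n_u-1=m(1-w_u).\tag{1}$$

### 4.1 Truthfulness of ForestCover

**Lemma 4.2.** *ForestCover is monotone. Moreover, if a winner's parent is not rejected, it stays unrejected when the winner raises its bid and remains in $V$.*

*Proof.* Fix all bids except $b_v$. Changing $b_v$ shifts the values of all pairs containing $v$ equally. So $v\in V$ exactly when $b_v$ lies in an initial interval, and the pair $(A,B)$ is the same throughout that interval. So are the forest and the functions $g_j$.

Within this interval, let $v=v_0,v_1,\dots$ be the path from $v$ to its root. Only the scores on this path depend on $b_v$. Each $g_j$ is nondecreasing, so $s_{v_i}$ is nondecreasing in $b_v$ for even $i$ and nonincreasing for odd $i$. Step 5 says that
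$$\mathbf 1[v_i\in I]=\mathbf 1[s_{v_i}>0]\cdot\big(1-\mathbf 1[v_{i+1}\in I]\big),$$
where the last factor is absent at the root. By induction from the root, $\mathbf 1[v_i\in I]$ is also nondecreasing for even $i$ and nonincreasing for odd $i$. The cases $i=0$ and $i=1$ give the two claims. ∎

### 4.2 Consistency and Robustness of ForestCover

From now on $b=o$. We first bound the connection cost and the benchmark, and then the payments.

**Lemma 4.3.** *The set $W$ is feasible, and*
$$d(W)\le\frac{D+t(I)}2\le D,\qquad c(F)\ge z(I)+\frac D2 .$$

*Proof.* No two vertices of $I$ are adjacent. Since $A$ and $B$ are disjoint, the edges at each vertex carry exactly its load in its own solution.

Start from the assignment of $A$, and move the load of each facility in $A\cap I$ along its edges. The recipients lie in $B\setminus I$, and each receives at most its load under $B$. Hence $W$ is feasible and $d(W)\le d(A)+t(A\cap I)$. Symmetrically, $d(W)\le d(B)+t(B\cap I)$. Averaging gives the first inequality. Independence of $I$ gives $t(I)\le T\le D$, and so the second.

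By Step 1 and the optimality of $\mathrm{OPT}$,
$$o(V)+D\le c(\mathrm{OPT})+c(F)\le c(W)+c(F)\le o(V)-o(I)+\frac{D+t(I)}2+c(F).$$
This rearranges to the last claim. ∎

**Lemma 4.4.** *For every prediction, $\sum_{v\in W}(p_v-t_v/2)\le\rho\,z(I)$. If $\hat o=o$, the same holds with $\gamma$ in place of $\rho$.*

*Proof.* Let $v\in W$, and put $h_v=\sum_{j\in C(v)}g_j(s_j)$, which does not depend on $b_v$. Suppose $v$ raises its bid to $b'$ and remains in $V$. Its score becomes $s'=b'-t_v/2-h_v$.

If $v$ has no rejected parent, then by Lemma 4.2 it is rejected once $s'>0$. Thus $p_v-t_v/2\le h_v$.

If its parent $u$ is rejected, then $s_u>0$, and there is a unique $\xi_v>0$ with
$$g_v(\xi_v)=s_u+g_v(s_v).\tag{2}$$
The new score of $u$ is $s_u+g_v(s_v)-g_v(s')$. Once $s'\ge\xi_v$ this is at most $0$, so $u$ is kept and $v$ is rejected. Thus $p_v-t_v/2\le h_v+\xi_v$.

A child $j$ of a winner contributes to that winner's $h_v$ only if $s_j>0$, and in that case $j\in I$. Summing over the winners,
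$$\sum_{v\in W}(p_v-t_v/2)\le\sum_{u\in I}\Phi_u,\qquad\text{where}\quad\Phi_u=g_u(s_u)+\sum_{v\in C(u)}\xi_v .$$
Fix $u\in I$. We compare $\Phi_u$ with $z_u=s_u+\sum_{v\in C(u)}g_v(s_v)$, which is a sum of nonnegative terms.

**Arbitrary predictions.** We always have $\gamma w_vs^+\le g_v(s)\le\rho w_vs^+$. Hence $g_u(s_u)\le\rho w_uz_u$, and (2) gives $\xi_v\le z_u/(\gamma w_v)$. By (1) and $m/\gamma\le\rho$,
$$\Phi_u\le\Big(\rho w_u+\frac m\gamma(1-w_u)\Big)z_u\le\rho z_u .$$

**Correct predictions.** Induction from the leaves gives $s_v=\hat s_v$ and $g_v(s_v)=\gamma w_vs_v^+$ for all $v$. To the right of $s_v^+$ the function $g_v$ has slope $\rho w_v$, so (2) gives $\xi_v=s_v^++s_u/(\rho w_v)$. Using (1), then $m/\rho\le\gamma$ and $\gamma^2w_v\ge1$ for $v\in C(u)$,
$$\Phi_u\le\Big(\gamma w_u+\frac m\rho(1-w_u)\Big)s_u+\sum_{v\in C(u)}s_v^+\le\gamma s_u+\gamma\sum_{v\in C(u)}g_v(s_v)=\gamma z_u .\qquad∎$$

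*Proof of Theorem 4.1.* Truthfulness follows from Lemmas 2.1 and 4.2. Let $r=\gamma$ if $\hat o=o$, and $r=\rho$ otherwise. Lemmas 4.3 and 4.4, together with $t(V)=2T\le2D$ and $r\ge3$, give
$$p(W)+d(W)\le r\,z(I)+\frac{t(W)}2+\frac{D+t(I)}2\le r\,z(I)+\frac{3D}2\le r\Big(z(I)+\frac D2\Big).\tag{3}$$
The right side is at most $r\,c(F)$ by Lemma 4.3. ∎

### 4.3 Matching Lower Bounds

Both lower bounds use the star. The first adapts the averaging over uniform costs from [7].

**Lemma 4.5.** *On the star, every randomized truthful auction has frugality ratio at least $\sqrt m$.*

*Proof.* Suppose the ratio is $r$, and let $\delta>0$. For $x,y\in[0,1]$, give leaf $i$ cost $\delta+x/\sqrt m$, the center cost $\delta+y$, and every other leaf cost $\delta$. Let $a_i(x,y)$ and $a'_i(x,y)$ be the winning probabilities of leaf $i$ and of the center. Feasibility gives $a_i+a'_i\ge1$.

At $x=0$ the profile does not depend on $i$. Apply Lemma 2.1 to all the leaves at $x=0$, and to the center at $y=0$:
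$$\frac1{\sqrt m}\sum_{i=1}^m\int_0^1a_i(x,y)\,dx\le r(y+m\delta),\qquad\int_0^1a'_i(x,y)\,dy\le r\Big(\frac x{\sqrt m}+m\delta\Big).$$
Integrating over the remaining variable,
$$1\le\frac1m\sum_{i=1}^m\iint(a_i+a'_i)\le\frac r{2\sqrt m}+\frac r{2\sqrt m}+2rm\delta .$$
Now let $\delta\to0$. ∎

**Lemma 4.6.** *On the star, a deterministic truthful auction that is $\gamma$-consistent and $\rho$-robust has $\gamma\rho\ge m$.*

*Proof.* Predict cost $1$ for the center and $\delta\in(0,1/m)$ for each leaf. At these costs $c(F)=1$. The thresholds of the winning leaves sum to at most $\gamma$, and no losing leaf can win with a bid above $\delta$. So some leaf $i$ loses if it alone raises its bid to $\gamma/m+2\delta$. The center then wins with bid $1$.

Keep the prediction and these leaf bids, and lower the center's cost to $\delta$. The center is paid at least $1$, while $c(F)=\gamma/m+(m+1)\delta$. Letting $\delta\to0$ gives $\rho\ge m/\gamma$. ∎

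Combining these lemmas with Theorem 4.1 gives our main result.

**Theorem 4.7.** *Let $n\ge10$. The optimal frugality ratio is exactly $\sqrt{n-1}$, for deterministic and for randomized truthful auctions. For every $\gamma\in[3,\sqrt{n-1}]$, the optimal robustness of a deterministic truthful $\gamma$-consistent auction is exactly $(n-1)/\gamma$.*

## 5 Smaller Consistency and Inexact Predictions

In this section $n\ge10$, and $\mathcal M$ denotes ForestCover with $\gamma=\rho=\sqrt m$, which uses no predictions.

### 5.1 Consistency Below 3

The next auction changes $\mathcal M$ only on profiles that differ from the prediction in at most two bids. It locates the frontier, but is not meant for noisy predictions.

**Theorem 5.1.** *For every $\gamma\in[1,3]$ there is a deterministic truthful auction that is $\gamma$-consistent and $(m/\gamma+\sqrt m)$-robust.*

*Proof.* Put $\rho=m/\gamma\ge\gamma$. Let $\hat c$ be the total cost under $\hat o$, and let $\hat O$ be the optimum under $\hat o$. For each $\ell$, let $S_\ell$ minimize $\hat c$ among sets avoiding $\ell$, and put
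$$\sigma_\ell=\hat c(S_\ell)-\hat c(\hat O),\qquad q_\ell=\hat o_\ell+\sigma_\ell/\rho .$$
Note that $\sigma_\ell=0$ for $\ell\notin\hat O$. Say that $\ell$ *overbids* if $b_\ell>q_\ell$. Each facility $j$ is decided as follows.

- **(a)** Suppose all other bids equal their predictions. If $j\in\hat O$, it wins iff $b_j\le q_j$. If $j\notin\hat O$, it wins iff it wins in $\mathcal M$ and $b_j<\hat o_j$.
- **(b)** Suppose exactly one other facility $\ell$ departs from its prediction, $\ell$ overbids, and $j\in S_\ell$. Then $j$ wins iff it wins in $\mathcal M$ or $b_j\le\hat o_j$.
- **(c)** Otherwise, $j$ wins iff it wins in $\mathcal M$.

Which rule applies does not depend on $b_j$, and each rule is monotone, so the auction is truthful. We check feasibility and cost according to the set $E=\{\ell:o_\ell\ne\hat o_\ell\}$. We use the fact that each facility is avoided by a set of cost at most $c(F)$, namely $\mathrm{OPT}$ or $F$.

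**Case one: $E=\emptyset$.** The winners are $\hat O=\mathrm{OPT}$, and $\sigma_\ell\le c(F)-c(\mathrm{OPT})$. The cost is at most $c(\mathrm{OPT})+(m/\rho)(c(F)-c(\mathrm{OPT}))\le\gamma\,c(F)$.

**Case two: $E=\{\ell\}$.** Here $\hat c(S_\ell)\le c(F)$. If $\ell$ does not overbid, every winner of $\mathcal M$ still wins. The only payment that can rise is that of $\ell$, when $\ell\in\hat O$, and it is then $q_\ell\le\hat c(S_\ell)$.

If $\ell$ overbids, the winners are $S_\ell$ together with the winners of $\mathcal M$ other than $\ell$. Payments rise by at most $\hat o(S_\ell)$, and the connection cost is at most $d(S_\ell)$. In both situations the outcome is feasible and costs at most $(\sqrt m+1)c(F)$.

**Case three: $|E|=2$.** Every winner of $\mathcal M$ still wins. Rule (b) affects the selection or payment of $j$ only if $E=\{\ell,j\}$, $\ell$ overbids, $j\in S_\ell$, and $o_j<\hat o_j$. At most one $j$ meets these conditions, and it adds at most $\hat o_j$ to the cost.

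Every set avoiding this $j$ has true cost at least $\hat c(\hat O)+\sigma_\ell/\rho$. If the set contains $\ell$, this holds because $\ell$ overbids. If not, its cost is at least $\hat c(S_\ell)$. Hence
$$\hat o_j\le\hat c(S_\ell)=\hat c(\hat O)+\sigma_\ell\le\rho\,c(F),$$
and the total cost is at most $(\sqrt m+\rho)c(F)$.

**Case four: $|E|\ge3$.** The winners and payments are those of $\mathcal M$. ∎

### 5.2 Tolerating Prediction Errors

As in [5], the prediction error is the least $\eta\ge1$ such that $o_\ell/\eta\le\hat o_\ell\le\eta\,o_\ell$ for all $\ell$.

**Theorem 5.2.** *For every $\lambda\ge1$ and $\gamma\in(0,\sqrt m]$ there is a truthful auction that is $(2m/\gamma)$-robust and has ratio at most $\gamma+2\lambda\eta$ whenever $\eta\le\lambda$.*

*Proof.* Let $\theta=\sqrt m/\gamma\ge1$. Multiply each bid $b_\ell>\lambda\hat o_\ell$ by $\theta$, leave the other bids unchanged, and run $\mathcal M$ on the resulting bids $b'$. This rule is monotone. If $P_\ell$ is the threshold of a winner in $\mathcal M$ at $b'$, then $p_\ell\le P_\ell$ and $p_\ell\le\lambda\hat o_\ell+P_\ell/\theta$.

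By (3) and Step 1, both applied to $b'\le\theta o$,
$$P(W)+d(W)\le\sqrt m\,\big(b'(V)+D\big)\le\sqrt m\,\theta\,\big(c(\mathrm{OPT})+c(F)\big)\le\frac{2m}\gamma\,c(F).$$
If $\eta\le\lambda$, then $b'=o$, so $P(W)\le\sqrt m\,c(F)$. Since $d(W)\le D$, the cost is at most
$$\lambda\eta\,\big(o(V)+D\big)+P(W)/\theta\le(2\lambda\eta+\gamma)\,c(F).\qquad∎$$

## 6 Frugality Independent of the Number of Facilities

The star has very unequal capacities, and its leaves have no room to spare. We show that removing either feature gives a ratio independent of $n$, without predictions.

### 6.1 Comparable Capacities

We begin with a capacitated counterpart of the rerouting lemma of [5], using the sibling argument of [12].

**Lemma 6.1.** *Let $W$ and $R$ be feasible. For $\ell\in W\setminus R$ there are sets $O_\ell\subseteq R$ and numbers $\Delta_\ell\ge0$ such that:*

1. *$d((W\setminus\{\ell\})\cup O_\ell)\le d(W)+\Delta_\ell$;*
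2. *$\sum_\ell\Delta_\ell\le2d(W)+2d(R)$;*
3. *for each $f\in R$, apart from at most three exceptions, the facilities $\ell$ with $f\in O_\ell$ have total capacity at most $2k_f$.*

*Proof.* Take the forest of Lemma 2.2 for $(W,R)$, and root each nontrivial tree at a receiver. Once opened, a receiver has room for the flow on all its edges. If $\ell\in W\setminus R$ has no load, take $O_\ell=\emptyset$ and $\Delta_\ell=0$. Otherwise $\ell$ is a sender whose edges carry its entire load. Let $y_\ell$ be the flow to its parent. Call $\ell$ *heavy* if $y_\ell>k_\ell/2$, and *light* otherwise.

Fix a receiver $f$. List its light children in $W\setminus R$ as $\ell_1,\dots,\ell_q$, in nondecreasing order of $y_\ell$.

If $\ell$ is a heavy child of $f$ or $\ell=\ell_q$, let $O_\ell$ be its set of neighbors. Move its load along its edges, at cost at most $\Delta_\ell:=t_\ell$.

For $i<q$, let $O_{\ell_i}$ consist of the children of $\ell_i$ and of $\ell_{i+1}$. Both facilities send flow along their child edges. Then the remaining $y_{\ell_i}$ units at $\ell_i$ move to $\ell_{i+1}$, whose load becomes $y_{\ell_i}+y_{\ell_{i+1}}\le2y_{\ell_{i+1}}\le k_{\ell_{i+1}}$. This last move costs at most $y_{\ell_i}d(\ell_i,f)+y_{\ell_{i+1}}d(f,\ell_{i+1})$. So we may take $\Delta_{\ell_i}:=t_{\ell_i}+t_{\ell_{i+1}}$.

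This proves the first property. Each sender's $t_\ell$ is counted at most twice, so $\sum_\ell\Delta_\ell\le2T$, which gives the second. Finally, a receiver $f$ can be used only by its parent, the predecessor of its parent in a list, its last light child, and its heavy children. The heavy children have total capacity at most twice their flow to $f$, and hence at most $2k_f$. ∎

**Theorem 6.2.** *Consider instances with $k_{\max}/k_{\min}\le\kappa$. Weighted VCG with $\alpha_\ell=\sqrt{k_{\max}/k_\ell}$ has frugality ratio at most $15\sqrt\kappa$, and every truthful auction has ratio at least $\sqrt{\lfloor\kappa\rfloor}$. The ratio of VCG lies between $\lfloor\kappa\rfloor$ and $2\kappa+6$.*

*Proof.* Both lower bounds follow from the star with $\lfloor\kappa\rfloor$ leaves.

For the weighted auction, let $R$ be feasible. We have $\alpha_\ell\ge1$ and
$$\alpha_f/\alpha_\ell=\sqrt{k_\ell/k_f}\le\sqrt\kappa\,\min\{1,\ k_\ell/k_f\}.$$
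Lemma 6.1 therefore gives $\sum_{\ell:f\in O_\ell}\alpha_f/\alpha_\ell\le3\sqrt\kappa+2\sqrt\kappa$ for every $f\in R$. Divide the inequality of Lemma 3.1 by $\alpha_\ell$ and sum:
$$p(W\setminus R)\le5\sqrt\kappa\,o(R)+2d(R)+2d(W)\le5\sqrt\kappa\,c(R)+2d(W).$$
Every winner lies outside $\mathrm{OPT}$ or outside $F$. Taking $R$ to be each of them gives $p(W)+d(W)\le10\sqrt\kappa\,c(F)+5d(W)$. The choice of $W$ gives $d(W)\le\sqrt\kappa\,c(F)$, and the bound follows.

For VCG take $R=F$, which is disjoint from $W$. Each $f$ lies in at most $2\kappa+3$ sets $O_\ell$. The cost is thus at most $(2\kappa+3)c(F)+3d(W)\le(2\kappa+6)c(F)$. ∎

### 6.2 Slight Overloading

Now let capacities be arbitrary, but allow the auction to assign up to $(1+\epsilon)k_\ell$ units to each winner $\ell$. The sets $\mathrm{OPT}$ and $F$ still obey the original capacities.

**Theorem 6.3.** *For $\epsilon\in(0,1]$, the optimal frugality ratio with overloading lies between $1/\sqrt\epsilon$ and $4\sqrt{1+1/\epsilon}$.*

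*Proof.* In the star with $m=\lceil1/\epsilon\rceil$ leaves we have $(1+\epsilon)(m-1)<m$. Overloading creates no new feasible set, so Lemma 4.5 gives the lower bound.

For the upper bound put $\mu=\sqrt{1+1/\epsilon}$, and run Steps 1 and 2 of ForestCover with the original capacities. For each vertex $u$ with children, hold the following local auction. Let $y_v$ be the flow between $u$ and its child $v$, and let $Y=\sum_{v\in C(u)}y_v$. Child $v$ *accepts* if $b_v\le\mu\,b_u\,y_v/Y$. If the accepting children carry flow at least $Y/(1+\epsilon)$, hire them. Otherwise hire $u$. A facility wins if some local auction hires it.

**Truthfulness.** A hired child that lowers its bid still accepts and is still hired. If a hired $u$ lowers its bid, the accepting set can only shrink, so $u$ is still hired. With the argument for Step 1 in Lemma 4.2, the rule is monotone. A winner's threshold is at most the largest of its thresholds in the local auctions that hire it.

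**Payments.** If children of $u$ are hired, their local thresholds sum to at most $\mu\,o_u$. If $u$ is hired at some bid $x$, the refusing children carry flow more than $Y-Y/(1+\epsilon)=Y/\mu^2$. Their costs then sum to at least $x/\mu$, so the local threshold of $u$ is at most $\mu\,o(C(u))$. Each facility takes part in at most two local auctions, and therefore $p(W)\le2\mu\,o(V)$.

**Connection cost.** By symmetry assume $d(A)\le D/2$. Start from the assignment of $A$, and associate with each edge $e$ its $y_e$ units, located at its endpoint in $A$. Each local auction handles the units of its own edges. If it hires $u$, gather them at $u$. Otherwise spread them over the accepting children in proportion to $y_v$, routing through $u$ where needed.

Each edge $e$ is crossed by at most $(1+\epsilon)y_e\le2y_e$ units. Each facility ends with at most $1+\epsilon$ times the flow on its edges, which is allowed. The connection cost is at most $D/2+2T\le5D/2\le2\mu D$.

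The total cost is at most $2\mu\,(o(V)+D)\le2\mu\,(c(\mathrm{OPT})+c(F))\le4\mu\,c(F)$. ∎

## 7 Conclusion and Open Problems

Capacities raise the optimal frugality ratio for facility location from a constant to exactly $\sqrt{n-1}$ once $n\ge10$. No metric instance is harder than one large facility competing with many small ones at a single point. The same instance determines what predictions can achieve for consistency at least $3$.

Several questions remain. For consistency below $3$, we do not know whether the additive $\sqrt{n-1}$ in Theorem 5.1 is necessary. Our exact frontier is for deterministic auctions, and randomization might improve it. The shortlisting step is the only NP-hard part of ForestCover, so it is natural to ask whether ratio $O(\sqrt n)$ is possible in polynomial time. Finally, the benchmark $c(F)$ is finite only when the market can serve the demand twice. Tighter markets call for an equilibrium benchmark such as those in [8, 9].
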